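# Iterating the triangle estimator in group synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stich's triangle estimator relabels each edge of the complete digraph by a plurality vote over the paths of length two joining its endpoints. Its output is again an edge labeling, so it can be applied repeatedly. We determine what repetition achieves when each voter abstains with a small probability, which may tend to zero. For every finite group and every fixed $k$, the probability of strong recovery after $k$ rounds is governed by a one-dimensional recursion. This gives the sharp threshold, with its constant: the flip probability must differ from the uninformative value by order $n^{-1/2}(n\log n)^{2^{-k-1}}$. Each round thus halves the gap to the information-theoretic exponent $1/2$. Without abstentions, we prove that two rounds attain the corresponding exponent $3/8$.

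## 1. Introduction

In group synchronization, each vertex $u$ of a directed graph carries an unknown element $X(u)$ of a finite group $\mathfrak G$. Each edge $(u,v)$ reports a noisy copy $Y(u,v)$ of $X(u)^{-1}X(v)$, and strong recovery asks for all the true differences at once. Stich [14] achieved this on the complete digraph whenever the flip probability stays away from $1-1/|\mathfrak G|$. His *triangle estimator* lets every third vertex $w$ cast the ballot $Y(u,w)Y(w,v)$ and gives $(u,v)$ the most popular value. It maps edge labelings to edge labelings, and we ask what happens when it is fed its own output.

As an example, take $\mathfrak G=\{\pm1\}$ and view $Y$ as an $n\times n$ matrix with zero diagonal. Off the diagonal, the estimator is $Y\mapsto\operatorname{sign}(Y^2)$. If each observation is correct with probability $(1+b)/2$, then a ballot has bias $b^2$, and for small $b$ the majority has bias about $\sqrt{2n/\pi}\,b^2$. One round corrects every edge only when $|b|$ is at least of order $(\log n/n)^{1/4}$. However, a round increases a small bias as soon as $|b|\gg n^{-1/2}$, so further rounds might finish the job. The difficulty is that the new labels are dependent. After two rounds a single label is a function of almost all the observations, and a slight asymmetry in its ballots could outweigh the signal.

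The limit for unrestricted estimators on the complete graph has order $\sqrt{\log n/n}$ [1, 7], and it is attained by semidefinite programming [8] and, up to constants, by spectral methods with refinement [6]. Much less is known about procedures that only compare triangles. The closest work after [14] is that of Lerman and Shi [10], who repeatedly reweight edges by the consistency of their cycles. As far as we know, no guarantee for such a procedure approaches the exponent $1/2$. The map $Y\mapsto\operatorname{sign}(Y^2)$ and its continuous analogue also appear as models of social balance [5, 11].

Our recursion is a form of density evolution, whose usual justification requires tree-like neighborhoods [13]. Analyses of dense iterations, such as message passing [2] and majority dynamics [4], update a vector against a fixed random matrix. Here the matrix itself is overwritten in every round.

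We prove that, for any fixed number of rounds, the probability of recovery is asymptotically what it would be if the labels were independent after each round. We then read off the sharp threshold. Beyond two rounds our proof needs one change to the estimator: each voter abstains with a small probability, for instance $1/\log n$.

Sections 1.1 and 1.2 give the definitions and results. Section 2 studies the recursion, Section 3 controls the dependence between edges, and Section 4 treats two rounds without abstentions.

### 1.1. Definitions/Problem Statement

Fix a finite group $\mathfrak G$ of order $q\ge2$ with identity $1$, and put $p_c=1-1/q$. The edges of the complete digraph are the ordered pairs of distinct elements of $\{1,\dots,n\}$. Let $X$ be a uniformly random vertex labeling and let $\psi(X)(u,v)=X(u)^{-1}X(v)$. Independently for each edge, the observation $Y(e)$ equals $\psi(X)(e)$ with probability $1-p$ and is otherwise uniform among the wrong values.

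**Definition 1.1.** The *bias* is $b=1-p/p_c$. The noise $\psi(X)(e)^{-1}Y(e)$ has law
$$\nu_b(g)=\frac{1-b}{q}+b\,\mathbf 1\{g=1\}.$$

The bias is negative when $p>p_c$. Note that $\nu_b*\nu_b=\nu_{b^2}$.

**Definition 1.2.** An *election* takes $N=n-2$ ballots in $\mathfrak G$ and discards each independently with probability $\delta$. It returns the most frequent remaining value, with ties broken uniformly at random. The estimator $T_\delta$ gives each edge $e=(u,v)$ the winner of an election on the ballots
$$\xi^e_w=Y(u,w)Y(w,v),\qquad w\ne u,v.$$
Fresh randomness is used for each edge and each application.

Thus $T_0$ is the estimator of [14]. The iterate $T_\delta^k$ has the *strong recovery property* if $\mathbb P(T_\delta^k(Y)=\psi(X))\to1$. The parameters $p$ and $\delta$ may depend on $n$.

**Definition 1.3.** If the ballots are independent with law $\nu_t$, then by symmetry the winner has a law of the form $\nu_{f(t)}$. The *ideal recursion* is
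$$b_0=b,\qquad b_{j+1}=f(b_j^2),\qquad p^{(j)}=p_c(1-b_j).$$

So $p^{(j)}$ would be the flip probability after $j$ rounds if the edges remained independent.

### 1.2. Main Results

**Theorem 1.** *Fix $k\ge1$, and let $\delta\le1/2$ satisfy $\delta=n^{-o(1)}$. For every sequence of flip probabilities,*
$$\mathbb P\big(T_\delta^k(Y)=\psi(X)\big)=\exp\big(-n^2p^{(k)}\big)+o(1).$$
*If $n^2p^{(k)}\to\mu<\infty$, then the number of wrong edges converges in distribution to a Poisson variable with mean $\mu$.*

In particular, the limiting behavior depends on the group only through its order, and on the bias only through $|b|$. To locate the threshold, let $Z_1,\dots,Z_q$ be independent standard normal variables, and set
$$\kappa=\frac{\sqrt q}{q-1}\,\mathbb E\max_iZ_i,\qquad m=(1-\delta)n,\qquad b_k^*=\frac1{\kappa\sqrt m}\left(\frac{8\kappa^4\,m\log n}{q}\right)^{2^{-k-1}}.$$

**Theorem 2.** *Assume the hypotheses of Theorem 1. If $\liminf|b|/b_k^*>1$, then $T_\delta^k$ has the strong recovery property. If $\limsup|b|/b_k^*<1$, then its success probability tends to zero.*

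Hence $\lceil\log_2(1/\eta)\rceil$ rounds suffice when $|b|\ge n^{-1/2+\eta}$, for any fixed $\eta\in(0,1/2]$. No estimator succeeds when $|b|=O(n^{-1/2})$, because the observations at one vertex then have bounded divergence between any two of its possible labels.

**Example.** For the group of two elements and $\delta=1/\log n$, we have $\kappa=\sqrt{2/\pi}$ and
$$b_k^*\sim\sqrt{\frac{\pi}{2n}}\left(\frac{16\,n\log n}{\pi^2}\right)^{2^{-k-1}}.$$
Up to logarithms, one, two, three and four rounds need $|b|$ to be $n^{-1/4}$, $n^{-3/8}$, $n^{-7/16}$ and $n^{-15/32}$.

Our last result concerns the unmodified estimator.

**Theorem 3.** *If $|b|\ge n^{-3/8+\eta}$ for some fixed $\eta>0$, then $T_0^2$ has the strong recovery property.*

Replacing $Y(u,v)$ by $X(u)Y(u,v)X(v)^{-1}$ applies one bijection to all the ballots on an edge, so it commutes with $T_\delta$ in law. We therefore assume from now on that the observations are independent with law $\nu_b$ and that the correct labeling is identically $1$. Throughout, $n$ is large and $C$ denotes constants depending only on $q$.

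## 2. The Ideal Recursion

We begin with a single election on independent ballots. The following lemma holds for all $\delta\in[0,1/2]$.

**Lemma 1.** *The function $f$ is nondecreasing on $[0,1]$ and satisfies the following.*

(a) *If $\sqrt n\,t\to0$, then $f(t)=(\kappa+o(1))\sqrt m\,t$. Uniformly on $[0,1]$, $f(t)\asymp\min(1,\sqrt n\,t)$.*

(b) *The error probability $p_c(1-f(t))$ is at most $q\exp(-nt^2/9)$. If $t^2\sim c\log n/m$ for a constant $c>0$, it equals $n^{-qc/4+o(1)}$.*

*Proof.* Changing a ballot to $1$ can only help $1$ win, which gives monotonicity.

Let $N_g$ be the number of retained ballots equal to $g$, and let $\bar N$ be the average of the $N_g$. Put $\chi_w=q\mathbf 1\{\xi_w=1\}-1$ if ballot $w$ is retained, and $\chi_w=0$ otherwise. The likelihood ratio of the retained ballots under $\nu_t$ against $\nu_0$ is $\prod_w(1+t\chi_w)$. For $t\le n^{-1/2}$, it differs from $1+tq(N_1-\bar N)$ by $O(nt^2)$ in $L^2$. By symmetry among the group elements,
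$$\mathbb P(1\text{ wins})=\frac1q+t\,\mathbb E_0\big[\max_gN_g-\bar N\big]+O(nt^2).$$
The central limit theorem, with bounded second moments, shows that the expectation is asymptotic to $\sqrt{m/q}\;\mathbb E\max_iZ_i$. The left side is $1/q+p_cf(t)$, so the first claim in (a) follows. The second follows from this expansion and monotonicity.

For $g\ne1$, the difference $N_1-N_g$ is a sum of $N$ independent variables in $\{0,\pm1\}$ with total mean $(1-\delta)Nt$. Hoeffding's inequality gives the first bound in (b). When $t^2\sim c\log n/m$, the total variance is asymptotic to $2m/q$. The moderate deviation estimate for bounded variables then shows that $\mathbb P(N_1\le N_g)$ and $\mathbb P(N_1<N_g)$ are both $\exp(-(1+o(1))qmt^2/4)$. ∎

**Proof of Theorem 2, assuming Theorem 1.** Since $p^{(k)}$ is nonincreasing in $|b|$, it suffices to compute it when $|b|=\gamma b_k^*$ for a constant $\gamma>0$. Put $x_j=\kappa\sqrt m\,|b_j|$. For $j\le k-2$ we have, inductively, $\sqrt n\,b_j^2\to0$ and $x_{j+1}\sim x_j^2$. Hence
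$$b_{k-1}^4\sim\gamma^{2^{k+1}}\,\frac{8\log n}{qm}.$$
Lemma 1(b) gives $p^{(k)}=n^{-2\gamma^{2^{k+1}}+o(1)}$. So $n^2p^{(k)}$ tends to zero if $\gamma>1$ and to infinity if $\gamma<1$. ∎

## 3. Correlations between Edges

The idea of the proof of Theorem 1 is to find a bound on the joint moments of the labels that reproduces itself after a round. Cycles of edges are much more strongly correlated than trees, so the bound is organized by 2-connected subgraphs. Related cycle structures govern the spectra of nonlinear random matrices [3].

We first show that the bound survives when elections are replaced by polynomials of low degree. We then use the abstentions to justify that replacement. This second step follows the principle that a little noise lets limited independence imitate full independence [9].

**Definition 3.1.** Regard a multiset $F$ of edges as a bipartite multigraph in which $(u,v)$ joins a copy $u^+$ of $u$ to a copy $v^-$ of $v$. Cycles, connectivity and the number of vertices $\mathrm v(F)$ refer to this multigraph.

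A *bundle* is a set of two or more parallel edges. A *piece* is a bundle or a 2-connected submultigraph with at least three vertices. A *decomposition* partitions $F$ into pieces and *lone* edges.

Given $0<\alpha\le\sigma\le1$, assign the factor $\sigma$ to each lone edge and $\alpha^{\mathrm v(H)-2}$ to each piece $H$. The *weight* $\omega(F)$ is the largest product of factors over all decompositions.

**Lemma 2.**

(a) *If submultigraphs $F_1,\dots,F_s$ cover $F$, then $\prod_i\omega(F_i)\le\omega(F)$.*

(b) *A multigraph on $\mathrm v$ vertices that is disconnected or contains a cycle has weight at least $\alpha^{\mathrm v-2}$.*

(c) *Deleting all edges between a vertex set and its complement does not decrease the weight.*

*Proof.* For (a), pool optimal decompositions of the $F_i$. Two pieces that share an edge share two vertices, so their union is a piece whose factor is at least the product of theirs. Merge such pieces and discard redundant lone edges.

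For (b), decompose into blocks, with the bridges lone. The sum of $\mathrm v(H)-1$ over all blocks is $\mathrm v$ minus the number of components. Each block that is not a bridge saves one further power of $\alpha$.

For (c), a piece that loses edges becomes disconnected, and (b) applies to what remains of it. ∎

Fix $\varepsilon\in(0,1/2]$. For $\beta\in[\varepsilon,1/2]$ and $1\le L\le n^\varepsilon$, let $\omega_{\beta,L}$ be the weight with
$$\alpha=Ln^{-1/2},\qquad\sigma=Ln^{-1/2+\beta-\varepsilon},$$
and write $\omega_\beta=\omega_{\beta,1}$. All factors $n^{o(1)}$ below are uniform in the choice of edges and group elements.

**Definition 3.2.** Let $Y$ be a random edge labeling for each $n$, and put $z(e,h)=\mathbf 1\{Y(e)=h\}-\nu_b(h)$. We say that $Y$ has *type* $(b,\beta)$ if $|b|\le n^{-1/2+\beta+o(1)}$ and, for every $D=n^{o(1)}$, there is $L=n^{o(1)}$ such that
$$\Big|\mathbb E\prod_{e\in F}z(e,h_e)\Big|\le\omega_{\beta,L}(F)$$
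for all sets $F$ of at most $D$ distinct edges and all $h_e\in\mathfrak G$.

This bound extends to multisets. A product of factors on one repeated edge is a function $\varphi(Y(e))$ with $|\varphi|\le1$, and it equals $\sum_h\varphi(h)\nu_b(h)+\sum_h\varphi(h)z(e,h)$. Each resulting set of edges, together with the bundles of $F$, covers $F$. Bundles have weight one, so Lemma 2(a) gives
$$\Big|\mathbb E\prod_{e\in F}z(e,h_e)\Big|\le\big((q+1)L\big)^{|F|}\omega_\beta(F)\tag{3.1}$$
for every multiset $F$ of size at most $D$.

For $e=(u,v)$, define the centered ballots $\zeta^e_w(h)=\mathbf 1\{\xi^e_w=h\}-\nu_{b^2}(h)$. Since $\sum_hz(e,h)=0$,
$$\zeta^e_w(h)=b\,z((u,w),h)+b\,z((w,v),h)+\sum_gz((u,w),g)\,z((w,v),g^{-1}h).\tag{3.2}$$
Let $\Delta(e,h)=N^{-1}\sum_w\zeta^e_w(h)$.

**Lemma 3.** *If $Y$ has type $(b,\beta)$ and $\ell=n^{o(1)}$ is even, then*
$$\big(\mathbb E\,\Delta(e,h)^\ell\big)^{1/\ell}\le n^{o(1)}\big(n^{-1/2}+n^{-1+2\beta-\varepsilon}\big).$$

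*Proof.* Expand the power as an average over sequences $w_1,\dots,w_\ell$. At most $\ell^\ell N^{(\ell+i)/2}$ sequences have exactly $i$ entries that occur only once. After substituting (3.2), all edges lie in two disjoint stars, so the only pieces are bundles. By (3.1), each entry occurring once contributes at most $n^{-1+2\beta-\varepsilon+o(1)}$, and every other entry contributes at most $n^{o(1)}$. Summing over $i$ proves the bound. ∎

We next describe the terms that arise when products of ballots are expanded. Let $F$ be a set of distinct edges. A *strand* over $(u,v)\in F$ is a path $u\to w\to v$ with $w\ne u,v$. It has *middle* $w$, *left half* $(u,w)$ and *right half* $(w,v)$.

A *system* over $F$ is a set of distinct strands, with at least one over each edge. Each half is marked active or passive, and every strand has an active half. In (3.2), an active half supplies a factor $z$ and a passive half supplies a factor $b$. A middle is *old* if it is an endpoint of an edge of $F$, and *new* otherwise.

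Suppose a system has $J$ strands, $t$ distinct new middles and $i$ passive halves, and let $\tilde F$ be the multiset of its active halves. Its *value* is
$$W=n^{t-J/2}\,n^{(-1/2+\beta)i}\,\omega_\beta(\tilde F).$$
The following inequality is the heart of the proof.

**Lemma 4.** *If $\varepsilon\le\beta\le1/4$, then every system satisfies $W\le\omega_{2\beta}(F)$ and $W\le n^{-\varepsilon J/2}$.*

*Proof.* Consider the vertex set consisting of $u^+$ for all endpoints $u$ of edges of $F$, and $w^-$ for all new middles $w$. A left half with a new middle lies inside this set, a right half with a new middle lies outside it, and a half with an old middle crosses its boundary. By Lemma 2(c), we may delete the halves with old middles from $\tilde F$ without decreasing $W$. Each strand with an old middle is then left with a factor at most $n^{-1/2}$.

Fix an optimal decomposition of what remains of $\tilde F$. Each piece consists entirely of left halves or entirely of right halves. Form the *incidence graph* in which a piece is adjacent to the new middles it contains, and call its components *clusters*. Assign each strand with a new middle to the cluster of that middle.

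The value is at most a product with one factor for each cluster and one for each strand with an old middle. A strand with an old middle satisfies both desired bounds for the single edge beneath it. By Lemma 2(a), it remains to prove both bounds for one cluster, with $F$ replaced by the set $K$ of edges beneath its strands. From now on $W$, $J$ and $t$ refer to this cluster.

If some middle carries only one strand, it lies in no piece, so that strand is the whole cluster. One of its halves is active, and therefore
$$W\le n^{1/2}\,n^{-1/2+\beta}\,n^{-1/2+\beta-\varepsilon}=\omega_{2\beta}(K)\le n^{-\varepsilon}.$$

We may thus assume that each middle $w$ carries $J_w\ge2$ strands. These lie over distinct edges, so $|K|\ge2$. Call a half *free* if it is passive or lone, and let $s$ be the number of free halves. Then
$$W\le n^{-x/2+\beta s},\qquad x=J-2t+s+\sum_H(\mathrm v(H)-2),\tag{3.3}$$
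where the sum is over the pieces of the cluster. We prove three lower bounds on $x$.

*First bound.* Let the cluster have $y$ pieces and $c$ incidences. Let $o(H)$ count the vertices of $H$ that are not copies of new middles. Connectedness gives $c\ge t+y-1$. Each incidence uses at least two halves, so $2c+s\le2J$. Each vertex of $K$ is an end of some half, so $\mathrm v(K)\le s+\sum_Ho(H)$. Since $\sum_H\mathrm v(H)=c+\sum_Ho(H)$,
$$x\ge\mathrm v(K)+J+c-2(t+y)\ge\mathrm v(K)+J-c-2\ge\mathrm v(K)-2+\frac s2.\tag{3.4}$$

*Second bound.* If $K$ is a forest, then
$$x\ge\mathrm v(K)-1\ge|K|.\tag{3.5}$$
Indeed, $x$ is an integer, so otherwise $s=0$ and equality holds throughout (3.4). Then the incidence graph of the cluster is a tree, and each vertex of $K$ lies in exactly one of its pieces.

Take a leaf of $K$ and its edge $e$. The leaf has degree at least two in its piece, so the cluster has two strands over $e$, with different middles. Both middles are adjacent to the piece containing the tail of $e$ and to the piece containing its head. These pieces differ, since one consists of left halves and the other of right halves. This gives a cycle in the incidence graph, a contradiction.

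*Third bound.* We have
$$x-\frac s2\ge\frac J3.\tag{3.6}$$
A piece that is not a bundle has at least two vertices on each side, so $\mathrm v(H)-2$ is at least its number of middles. Thus $x-s/2$ is at least the total of the following charges. A middle $w$ receives $J_w-2$, plus $1/2$ for each of its free halves, plus $1$ for each piece containing it that is not a bundle.

If $J_w\ge3$, the charge is at least $J_w/3$. If $J_w=2$, then on at least one side the two halves are not parallel. They are either both free or in a common piece that is not a bundle, so the charge is at least $1$. This proves (3.6).

Since $\beta\le1/4$, (3.3) and (3.6) give $W\le n^{-J/6}\le n^{-\varepsilon J/2}$.

If $K$ contains a cycle, then (3.4) and Lemma 2(b) give $W\le n^{-(\mathrm v(K)-2)/2}\le\omega_{2\beta}(K)$.

If $K$ is a forest, we claim that $W\le n^{-|K|/2+2\beta}$. For $s\le2$ this follows from (3.5). For $s>2$, (3.4) gives
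$$-\frac x2+\beta s\le-\frac{\mathrm v(K)-2}2-\Big(\frac14-\beta\Big)s\le-\frac{\mathrm v(K)-1}{2}+2\beta.$$
Finally, $\omega_{2\beta}(K)=n^{-|K|/2+|K|(2\beta-\varepsilon)}$, and $|K|(2\beta-\varepsilon)\ge2\beta$ because $|K|\ge2$ and $\beta\ge\varepsilon$. ∎

For the next two lemmas, assume that $Y$ has type $(b,\beta)$ with $\beta\le1/4$. Put $\nu=\nu_{b^2}$. Every atom of $\nu$ is at least $1/(2q)$. For functions on $\mathfrak G^N$, the expectation $\mathbb E_\nu$ and all norms are taken under $\nu^{\otimes N}$.

Such a function has an orthogonal Hoeffding decomposition $M=\sum_AM^A$, where $M^A$ depends only on the coordinates in $A$ and has mean zero in each of them. Its degree is the largest $|A|$ with $M^A\ne0$. We use the hypercontractive inequality [12, Chapter 10] in the following form: if $R$ has degree at most $j$ and $d\ge2$, then $\|R\|_d\le(2qd)^{j/2}\|R\|_2$.

Call $M$ *$d$-tame* if it is symmetric in its coordinates, has degree at most $d$, and satisfies
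$$\mathbb E_\nu M=0,\qquad\|M\|_1\le1,\qquad\|M\|_\infty\le2^d.$$

**Lemma 5.** *For every $d=n^{o(1)}$ with $d\ge2$, there is $L'=n^{o(1)}$ such that*
$$\Big|\mathbb E\prod_{e\in F}M_e(\xi^e)\Big|\le4^{-|F|}\omega_{2\beta,L'}(F)$$
*for every set $F$ of at most $d$ edges and all $d$-tame functions $M_e$.*

*Proof.* Let $M$ be $d$-tame and let $R=\sum_{|A|=j}M^A$. By Hölder's inequality,
$$\|R\|_2^2=\mathbb E_\nu MR\le\|M\|_{d/(d-1)}\|R\|_d\le2(2qd)^{j/2}\|R\|_2.$$
The $\binom Nj\ge(N/j)^j$ summands of $R$ are orthogonal and have equal norms. Since $\|M^A\|_\infty\le(2q)^{j/2}\|M^A\|_2$, we obtain $\|M^A\|_\infty\le(Cd/\sqrt n)^{|A|}$. Also,
$$M^A(\xi^e)=\sum_{h\in\mathfrak G^A}M^A(h)\prod_{w\in A}\zeta^e_w(h_w).$$

Assume $F$ is nonempty. Expand $\prod_eM_e(\xi^e)$ in this way and substitute (3.2). The result is a sum over systems with $|F|\le J\le d^2$ strands.

Group together systems that differ only by a renaming of the new middles. There are at most $(9d^3)^J$ classes with $J$ strands, and each has at most $n^t$ members. Applying (3.1) with $D=2d^2$ shows that
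$$\Big|\mathbb E\prod_eM_e(\xi^e)\Big|\le\sum_{J\ge|F|}B^JW_J$$
for some $B=n^{o(1)}$ with $B\ge1$. Here $W_J$ is the largest value of a system with $J$ strands.

Define $\tau=o(1)$ by $8B=n^{\varepsilon\tau/2}$, and put $L'=n^{\tau/2}$. The two bounds of Lemma 4 give
$$(8B)^JW_J\le W_J^{1-\tau}\le\omega_{2\beta}(F)^{1-\tau}\le\omega_{2\beta,L'}(F).$$
The lemma follows from $\sum_{J\ge|F|}8^{-J}\le4^{-|F|}$. ∎

We now pass from polynomials to elections. This is the only place where we need $\delta>0$.

**Lemma 6.** *Let $\delta\le1/2$ with $\delta=n^{-o(1)}$, and put $Y'=T_\delta(Y)$ and $b'=f(b^2)$. For every $D=n^{o(1)}$ there is $L'=n^{o(1)}$ with the following property. If $|F|\le D$, $n^{-3}\le\rho\le1$, and the sets $S_e\subseteq\mathfrak G$ satisfy $\nu_{b'}(S_e)\le\rho$, then*
$$\Big|\mathbb E\prod_{e\in F}\big(\mathbf 1\{Y'(e)\in S_e\}-\nu_{b'}(S_e)\big)\Big|\le\rho^{|F|}\omega_{2\beta,L'}(F).$$
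*In particular, $Y'$ has type $(b',2\beta)$.*

*Proof.* Let $r=|F|\ge1$. Let $P_e(\xi)$ be the probability that an election on the ballots $\xi$ returns an element of $S_e$, minus $\nu_{b'}(S_e)$. Given $Y$, the elections are independent, so the expectation to be bounded is $\mathbb E\prod_eP_e(\xi^e)$. Each $P_e$ is symmetric and satisfies $\mathbb E_\nu P_e=0$, $|P_e|\le1$ and $\|P_e\|_1\le2\rho$.

Write $P_e$ as the average, over the random set $U$ of retained ballots, of functions $P_{e,U}$ that are bounded by one and depend only on the ballots in $U$. The component $P_{e,U}^A$ vanishes unless $A\subseteq U$. By Cauchy–Schwarz,
$$\|P_e^A\|_2^2\le(1-\delta)^{|A|}\,\mathbb E_U\|P_{e,U}^A\|_2^2.$$
So the truncation $Q_e=\sum_{|A|\le I}P_e^A$ satisfies
$$\|P_e-Q_e\|_2^2\le\exp(-\delta I).\tag{3.7}$$

Apply Lemma 3 and Markov's inequality with $\ell=2\lceil15D\log n\rceil$. Since $\beta\le1/4$, there is $\Lambda=n^{o(1)}$ for which the event
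$$\mathcal A=\{|\Delta(e,h)|\le\Lambda/\sqrt n\ \text{ for all }e\in F,\ h\in\mathfrak G\}$$
satisfies $\mathbb P(\mathcal A^c)\le qD\,2^{-\ell}\le n^{-19D}$.

Under $\nu^{\otimes N}$, each possible empirical distribution $\hat\nu$ has probability at least $(N+1)^{-q}\exp(-N\,\mathrm{KL}(\hat\nu\|\nu))$. For those occurring on $\mathcal A$, bounding KL by chi-square shows that this is at least $n^{-q}\exp(-2q^2\Lambda^2)$. The function $P_e-Q_e$ depends only on the empirical distribution. Therefore, with
$$I=\big\lceil\delta^{-1}\big(2q^2\Lambda^2+(q+20D)\log n\big)\big\rceil=n^{o(1)},$$
inequality (3.7) gives $|P_e(\xi^e)-Q_e(\xi^e)|\le n^{-10D}$ on $\mathcal A$.

We have $\|Q_e\|_1\le3\rho$ and $\|Q_e\|_2\le1$. Since $\|P_e^A\|_\infty\le2^{|A|}$, we also have $\|Q_e\|_\infty\le(2n)^I$. Thus both $Q_e/(3\rho)$ and $(Q_e^2-\mathbb E_\nu Q_e^2)/2$ are $d$-tame for some $d=n^{o(1)}$ with $d\ge D$. Weights are at most one, so Lemma 5 gives
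$$\Big|\mathbb E\prod_eQ_e(\xi^e)\Big|\le\Big(\frac34\Big)^r\rho^r\omega_{2\beta,L'}(F),\qquad\mathbb E\prod_eQ_e(\xi^e)^2\le\sum_{F'\subseteq F}2^{-|F'|}\le2^r.$$
Splitting according to $\mathcal A$ and using Cauchy–Schwarz on its complement,
$$\mathbb E\Big|\prod_eP_e(\xi^e)-\prod_eQ_e(\xi^e)\Big|\le2Dn^{-10D}+n^{-19D}+\big(2^rn^{-19D}\big)^{1/2}\le n^{-8D}.$$
This is at most $\frac14\rho^r\omega_{2\beta,L'}(F)$, because $\rho\ge n^{-3}$ and $\omega_{2\beta,L'}(F)\ge n^{-r/2}$. The stated inequality follows.

For the last assertion, take $\rho=1$ and let the $S_e$ be singletons. Lemma 1(a) gives $b'\le C\sqrt n\,b^2\le n^{-1/2+2\beta+o(1)}$. ∎

**Proof of Theorem 1.** Let $Y_j=T_\delta^j(Y)$. Write $|b|=n^{-1/2+\varepsilon_n}$, with $\varepsilon_n=-\infty$ if $b=0$. By passing to subsequences, we may assume that
$$\max(\varepsilon_n,2^{-k-1})\to\varepsilon,\qquad n^2p^{(k)}\to\mu\in[0,\infty].$$
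The labels of $Y_0$ are independent, so $Y_0$ has type $(b_0,\varepsilon)$. Let $i\ge0$ be the first index with $2^i\varepsilon>1/4$. By Lemma 6, $Y_j$ has type $(b_j,2^j\varepsilon)$ for all $j\le i$.

*Case 1: $\varepsilon>2^{-k-1}$.* Here $i\le k-1$. Put $\beta=2^i\varepsilon\in(1/4,1/2]$. Lemma 1(a) gives $b_i^2=n^{-1+2\beta+o(1)}$, which exceeds $n^{-1/2+c}$ for some constant $c>0$.

Apply Lemma 3 to $Y_i$ with a large constant $\ell$. With probability tending to one, $|\Delta(e,h)|\le b_i^2/4$ for all $e$ and $h$. On every edge, the identity then leads each other element by at least $Nb_i^2/2$ ballots. By Hoeffding's inequality, it survives the abstentions and wins all these elections with probability tending to one.

So $Y_{i+1}$ is correct, and a correct labeling changes only if all the ballots on some edge are discarded. Hence $Y_k$ is correct with probability tending to one. Lemma 1(b) gives $\mu=0$, as required.

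*Case 2: $\varepsilon=2^{-k-1}$.* Now $Y_{k-1}$ has type $(b_{k-1},1/4)$. Apply Lemma 6 with $S_e=\mathfrak G\setminus\{1\}$ and $\rho=\max(p^{(k)},n^{-3})$. A nonempty set of distinct edges contains no bundle, so its weight $\omega_{1/2,L'}$ tends to zero. Expanding the product of indicators, we obtain for each fixed $r$
$$\mathbb P\big(Y_k(e)\ne1\text{ for all }e\in F\big)=\big(p^{(k)}\big)^r+o(\rho^r),$$
uniformly over sets $F$ of $r$ edges.

Let $Z$ be the number of wrong edges. If $\mu<\infty$, the factorial moments of $Z$ converge to $\mu^r$, so $Z$ converges to a Poisson variable with mean $\mu$. If $\mu=\infty$, then $\mathbb EZ\to\infty$ and $\mathbb EZ^2\sim(\mathbb EZ)^2$, so $\mathbb P(Z=0)\to0$. ∎

## 4. Two Rounds without Abstentions

For two rounds we need to control only two stars of edges in $Y_1=T_0(Y)$, and conditioning makes these independent. We use one observation. Suppose the ballots are independent and at least half of them take each value with probability at least $1/(2q)$. Changing one ballot matters only when two tallies of the others are nearly equal. By the Berry–Esseen theorem, it changes the law of the winner by $O(n^{-1/2})$.

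**Proof of Theorem 3.** If $|b|\ge n^{-1/5}$, then $Y_1$ is already correct with high probability by Lemma 1(b), and a second round preserves it. So assume $|b|<n^{-1/5}$, and fix $e=(u,v)$.

Given the observations leaving $u$, let $\lambda$ be the law of the winner among the ballots $Y(u,x)g_x$, $x\ne u,v$, where the $g_x$ are independent with law $\nu_b$. Then $\mathbb E\lambda=\nu_{b_1}$. Changing one $Y(u,x)$ changes the law of one ballot by $|b|$ in total variation, and hence changes $\lambda$ by $O(|b|/\sqrt n)$. By McDiarmid's inequality, $\lambda$ is within $|b|\log n$ of $\nu_{b_1}$ except with probability $o(n^{-2})$. The same holds for the observations entering $v$. Condition on values of both sets of observations that satisfy these bounds.

Let $A$ be a set of at most $\ell$ vertices other than $u$ and $v$, where $\ell$ is a large even constant. Condition further on all edges within $A\cup\{u,v\}$. For $w\in A$, the labels $Y_1(u,w)$ and $Y_1(w,v)$ now depend on disjoint sets of unrevealed observations, so all of them are independent. Each election differs in at most $\ell$ ballots from one of the two just considered. Each label therefore has a law within $\sigma=2|b|\log n$ of $\nu_{b_1}$.

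Define $\Delta$ from $Y_1$ and $b_1$. Using (3.2) and the count in Lemma 3, we get, conditionally on the observations leaving $u$ and entering $v$,
$$\big(\mathbb E\,\Delta(e,h)^\ell\big)^{1/\ell}=O\big(n^{-1/2}+b_1\sigma+\sigma^2\big).$$
Since $b_1\asymp\min(1,\sqrt n\,b^2)$, the right side is $O(n^{-c}b_1^2)$ for some $c>0$ independent of $\ell$. Choose $\ell>3/c$. Markov's inequality and a union bound show that, with probability tending to one, $|\Delta(e,h)|\le b_1^2/4$ for all $e$ and $h$. The identity then wins every election of the second round. ∎

## 5. Conclusion/Open Questions

With a vanishing rate of abstention, every fixed iterate of the triangle estimator follows its ideal recursion, and the resulting thresholds approach the exponent $1/2$. A bounded number of plurality votes can therefore come within any power of $n$ of the optimal estimator, without knowing the flip probability or on which side of $p_c$ it lies.

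We have not proved this for $\delta=0$ and $k\ge3$. Lemmas 4 and 5 do not involve $\delta$, so the missing step is a replacement for the truncation in Lemma 6. Does Theorem 2 hold without abstentions?

Our proof also keeps $k$ fixed. We conjecture that with a growing number of rounds the threshold is $nb^2\sim(4/q)\log n$, the point at which the outgoing observations alone identify each vertex when all other labels are known.

Finally, one may ask for the analogous thresholds on undirected graphs, or on the dense graphs and expanders proposed in [14].
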